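# Number and accuracy of the local optima in 1-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressed sensing, a sparse vector in $\mathbb R^N$ is estimated from the signs of $M$ linear measurements. The original recovery scheme minimizes the $l_1$-norm over the unit vectors consistent with these signs. From a replica calculation and experiments, Xu and Kabashima inferred that this nonconvex problem has many local optima of similar accuracy. We examine this picture rigorously for noiseless Gaussian measurements. Suppose first that at most half of the entries of the signal are nonzero and that $\ln(N/M)\le M^{1/10}$. As $N/M\to\infty$, the typical number of local minima is $\exp[(1+o(1))M\ln(N/M)]$. Exponentially many are nearly orthogonal to the signal, however sparse it is, already when $M/N$ is a small constant. Such minima disappear when $M/N$ exceeds a large constant. Suppose next that $N\ll M\le e^{o(N)}$, and that the nonzero entries have positive density and magnitudes that are neither asymptotically equal nor accumulate at zero. Then all local minima have asymptotically the same error and support size, in agreement with the replica symmetric prediction. Their expected number, in a region that contains them all with high probability, is $\exp[(\kappa+o(1))N^2/M]$ with an explicit $\kappa>0$. In particular, the local minimum is typically unique when $M\gg N^2$.

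## 1. Introduction

*Compressed sensing* (CS) uses the sparsity of a signal to reconstruct it from few linear measurements [1]. In *1-bit CS*, introduced by Boufounos and Baraniuk [2], only the signs $y=\mathrm{sign}(\Phi x^0)$ of the measurements of the signal $x^0$ are kept. Since the scale is lost, they proposed minimizing the $l_1$-norm over the sign-consistent vectors on a sphere.

This problem is not convex. Its algorithms, such as renormalized fixed point iteration [2] and restricted-step shrinkage [3], search only locally. Plan and Vershynin proved that the *global* minimum is accurate, and they also gave a convex substitute [4]. Iterative hard thresholding offers another route with guarantees [5, 6]. These results do not describe the local minima of the original scheme.

Xu and Kabashima [7] analyzed the scheme by the replica method. They found that the replica symmetric (RS) solution is unstable, yet predicts the error of a local algorithm very well. They explained this by proposing that there are many local optima, all with about the same accuracy. They also predicted that false positives persist as $\alpha=M/N\to\infty$.

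The available rigorous tools do not settle these predictions. The proof of RS formulas for nonconvex problems in [8] assumes the stability condition that fails here. The Kac–Rice analyses in [9, 10, 11] concern expected numbers of critical points of smooth costs. Minima of a different nonsmooth cost are counted through their active sets in [12]. For the related $l_1/l_2$ scheme with unquantized data, [13] gives conditions under which the signal is a local or global minimum.

The purpose of this paper is to determine how many local optima there are and how accurate they are. With few measurements, we show that there typically are exponentially many, but that their accuracies need not be similar. For signals with at most $N/2$ nonzero entries, eliminating the inaccurate ones takes a number of measurements of order $N$, regardless of sparsity. With many measurements, and for a class of signals that includes the model of [7], we prove that all local minima have the RS error and false positive rate to leading order. We also find the sharp exponent of their expected number in the region where they typically lie. It is of order $N^2/M$.

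The next section sets up the problem. Section 3 treats few measurements, and section 4 assesses the accurate local optima and counts them. The final section gives a summary and states what remains open. The proofs of the theorems are in the appendices.

## 2. Problem setup

We write $|\cdot|$ for the Euclidean norm. Let $u=x^0/|x^0|$ be a fixed signal direction with support $S$ of size $K$. The $M\times N$ matrix $\Phi$ has independent standard Gaussian entries, and $A=\mathrm{diag}(y)\Phi$. Then
$$A=gu^{\rm T}+B,$$
where $g=Au$ has independent half-normal entries. The matrix $B$ is independent of $g$, and its rows are independent standard Gaussian vectors in $u^\perp$. The recovery scheme is
$$\min_x\|x\|_1\quad\text{subject to}\quad Ax\ge0,\quad |x|=1.\tag{1}$$
As in [2], the sign constraints are closed so that minima are attained. Let $Z$ be the number of local minima of (1), and let $\theta=\theta(x)$ be the angle between $x$ and $u$. The squared error of $x$ is $2(1-\cos\theta)$.

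For a feasible $x$, let $T$ be its support and $J=\{\mu:(Ax)_\mu=0\}$ its active set. We call $x$ a *vertex* if $|J|=|T|-1$. We call it *stationary* if
$$\|x'\|_1\ge\|x\|_1\,x\cdot x'\qquad\text{whenever }Ax'\ge0 .\tag{2}$$
By linear programming duality, (2) is equivalent to the Karush–Kuhn–Tucker conditions of (1).

**Lemma 1.** *Almost surely, every local minimum is a stationary vertex.*

*Proof.* If $Ax'\ge0$ and $x'$ is near a local minimum $x$, then $\|x'\|_1\ge\|x\|_1|x'|\ge\|x\|_1x\cdot x'$. Convexity extends this to (2).

Almost surely all minors of $A$ are nonzero, so $\{h\in\mathbb R^T:A_Jh=0\}$, which contains $x$, has dimension $|T|-|J|$. Suppose it contains a unit vector $h\perp x$. Then $x\cos t+h\sin t$ is feasible for small $|t|$. Its $l_1$-norm has the form $\|x\|_1\cos t+c\sin t$, which has no local minimum at $t=0$. ∎

## 3. Typical number of local optima for few measurements

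Our first result concerns typical samples of $\Phi$.

**Theorem 1.** *Fix $0<\gamma<\beta<1$. There are positive constants $L_0,C,c,c'$, depending only on $\beta$ and $\gamma$, with the following property. Suppose that $K\le N/2$ and that $L=\ln(N/M)$ satisfies $L_0\le L\le M^{1/10}$. With probability at least $1-Ce^{-cM/L^8}$, problem (1) has at least $e^{\gamma ML}$ local minima $x$ such that*

*(a) $|x\cdot u|\le C/L$;*

*(b) $|Ax-b|\le C\sqrt M/L$, where $b_\mu=0$ for $\mu\le\beta M$ and $b_\mu=1$ otherwise;*

*(c) every feasible $x'$ with $|x'-x|=c/L$ has $\|x'\|_1\ge(1+c'/L^2)\|x\|_1$.*

The proof is given in appendix A. In the other direction, Lemma 1 gives
$$Z\le2\sum_{k=0}^M\binom Mk\binom N{k+1}\le e^{(M+1)(L+2)}.$$
Hence, if $K\le N/2$ and $L\to\infty$ with $L\le M^{1/10}$,
$$\frac{\ln Z}{M\ln(N/M)}\to1\quad\text{in probability}.\tag{3}$$

By (a), these minima have squared error close to 2, like a random guess. By (b), they are not the degenerate solutions in the null space of $\Phi$: for small $\beta$ and large $L$, they reproduce most signs with a margin. By (c), at fixed small $\alpha$ each lies in a well of fixed width and fixed relative depth. No continuous feasible descent can leave such a well.

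The theorem holds even for $K=1$, whereas the global minimum is accurate once $M\gg K\ln(eN/K)$ [4]. In the model of [7], where $K\approx\rho N$, the local optima therefore have very different accuracies when $\rho\ln(1/\rho)\ll\alpha\ll1$.

The mechanism is simple. At a vector whose nonzero entries have nearly equal magnitudes, the $l_1$-norm has almost no slope along the sphere within the support. Small Lagrange multipliers then suffice to hold the vector in place, and they are too small to activate most other entries. When $N\gg M$, there are enough supports for many such vectors to exist.

## 4. Performance and number of the accurate local optima

There are no stationary points of intermediate quality.

**Theorem 2.** *Let $d=K\ln(eN/K)$. There are absolute constants $C,c>0$ such that, if $M\ge Cd$, then with probability at least $1-Ce^{-cd}$ every stationary point satisfies*
$$\theta\le Cd/M\qquad\text{or}\qquad\cos\theta\le C\sqrt{d/M}.$$
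*If $M\ge CN$, then with the same probability every stationary point satisfies $\theta\le Cd/M$.*

Together with Theorem 1, this places the disappearance of inaccurate local minima at $M\asymp N$ when $K\le N/2$.

We next compute the performance exactly. Let $N\to\infty$, and assume that
$$\frac KN\to\rho\in(0,1],\qquad\frac{\|u\|_1^2}K\to1-v\in(0,1),\qquad\lim_{t\downarrow0}\limsup_{N\to\infty}\frac{\#\{i\in S:|u_i|\le t/\sqrt N\}}N=0,\tag{4}$$
$$\alpha=M/N\to\infty,\qquad\ln M=o(N).\tag{5}$$
The Bernoulli–Gaussian signals of [7] satisfy (4) almost surely, with $v=1-2/\pi$.

Let $\varphi$ be the standard Gaussian density and $H(t)=\int_t^\infty\varphi$. Define
$$s(\tau)=\rho+2(1-\rho)H(\tau),\qquad R(\tau)=\rho(1+v\tau^2)+2(1-\rho)\left[(1+\tau^2)H(\tau)-\tau\varphi(\tau)\right].$$
The equation
$$2R(\tau)=3s(\tau)\tag{6}$$
has exactly one positive root. Indeed, $(2R-3s)/\tau^2$ runs from $-\infty$ to $2\rho v$, with derivative $2\rho/\tau^3+2(1-\rho)(2H/\tau^3+3\varphi/\tau^2)>0$. From now on, $\tau$, $s$ and $R$ denote the values at this root.

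**Theorem 3.** *Assume (4) and (5). For each $\epsilon>0$ there is $c>0$ such that, for large $N$, the following hold with probability at least $1-e^{-cN}$.*

*(a) Every stationary point satisfies $|\alpha\theta-\pi s|\le\epsilon$.*

*(b) The support $T$ of every local minimum satisfies $\big||T|/N-s\big|\le\epsilon$ and $|S\setminus T|\le\epsilon N$.*

Thus every local minimum has squared error $(1+o(1))(\pi s/\alpha)^2$. For $\rho<1$, its false positive rate tends to $2H(\tau)>0$.

These are the RS values. With $\tau=\hat q^{-1/2}$, the saddle point equations of [7] reduce at leading order in $1/\alpha$ to
$$\hat Q\chi=s(\tau)=\alpha\theta/\pi,\qquad\hat q\chi^2=2\alpha\theta^3/(3\pi),\qquad\theta^2\hat Q^2=\hat qR(\tau),$$
which give (6) and $\theta=\pi s/\alpha$. The proofs do not use this comparison.

To count the local minima, set
$$\Gamma=\frac{\pi s}\tau\sqrt{\frac s6},\qquad\mathcal W=\Big\{x:\ |x|=1,\ \ \theta(x)\le\frac{2\pi s}\alpha,\ \ \|x\|_1\le\|u\|_1-\frac{\Gamma\sqrt N}{2\alpha}\Big\},$$
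and let $Z_{\mathcal W}$ be the number of local minima in $\mathcal W$.

**Theorem 4.** *Assume (4) and (5). For some $c>0$ and all large $N$, we have $Z=Z_{\mathcal W}$ with probability at least $1-e^{-cN}$. Moreover,*
$$\ln\mathbb EZ_{\mathcal W}=(\kappa+o(1))\frac{N^2}M,\qquad\kappa=\pi\tau\sqrt{\frac{2\rho(1-v)s^3}3}.\tag{7}$$

If $M\ll N^2$, then $\mathbb EZ\to\infty$, and Markov's inequality gives $\ln Z\le(\kappa+o(1))N^2/M$ with high probability. If $M\gg N^2$, then $Z\ge1$ and (7) give
$$\mathbb P(Z\ge2)\le(\kappa+o(1))N^2/M\to0.$$

Theorems 2 and 3(a) are proved in appendix B, and Theorems 3(b) and 4 in appendix C. The main step is the exact identity (C.3). Rescaling the active rows of $A$ in one direction turns a local minimum of (1) into the unique solution of a linear program. The expected number of local minima is the mean likelihood ratio of this rescaling.

## 5. Summary

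We have tested the picture of many local optima of similar accuracy proposed in [7]. Under the conditions of Theorem 1, exponentially many local minima typically exist at small $\alpha$, but they include minima that are nearly orthogonal to the signal. Under (4) and (5), all local minima have the RS performance to leading order. This explains, for large $\alpha$, why an unstable RS solution can describe a local algorithm.

Two questions remain open. For large $\alpha$, our lower bound on the number of local minima holds only in expectation, and we have not shown that the typical number diverges for $N\ll M\ll N^2$. We have also located the disappearance of inaccurate minima only up to a constant factor in $\alpha$.

## Appendix A. Proof of Theorem 1

Auxiliary symbols are local to each appendix. Here constants may depend on $\beta$ and $\gamma$, and $L_0$ is taken sufficiently large. Besides Gaussian concentration, we use three standard facts [14].

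- The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie in $\sqrt m\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$.
- For a standard Gaussian vector $G$ and a Borel set $E$, we have $\mathbb P(G\in E)\,\mathbb P(\mathrm{dist}(G,E)\ge t)\le e^{-t^2/4}$.
- If $h$ is split into blocks $h^0,h^1,\dots$ of $\ell$ entries in decreasing order of magnitude, then $\sum_{j\ge1}|h^j|\le\|h\|_1/\sqrt\ell$.

Choose $\nu>0$ with $(1-\nu)^2(\beta-2\nu)>\gamma$, and put
$$m=\lfloor\beta M\rfloor,\quad J=\{1,\dots,m\},\quad k=\lfloor(\beta-2\nu)M\rfloor,\quad\ell=\lfloor M/(4L)\rfloor,\quad\eta=L^{-1},\quad\varepsilon=L^{-4}.$$
Submatrices of $A$ have the same singular values as those of $\Phi$, and $\binom N\ell\le e^M$. A union bound and block splitting therefore give, with probability at least $1-Ce^{-cM}$,
$$|Ah|\le C\sqrt M|h|+C\sqrt L\|h\|_1\quad\text{for all }h.\tag{A.1}$$
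With the same probability, the matrix of the first $2M$ columns of $A$ has all $M$ singular values at least $c\sqrt M$.

### A.1. Candidate points

We fix the Lagrange multipliers first. Let $a=\eta\mathbf 1_J/\sqrt m$ and $w=A^{\rm T}a$. Define
$$U=\{i:|w_i|>1/2\},\qquad I=\{i\notin S:\eta\le|w_i|\le2\eta\}.$$
We can write $w=\eta\zeta+(a\cdot g-\eta\,\zeta\cdot u)u$, with $\zeta$ standard Gaussian. On $U$ we have $|w_i|\le2(|w_i|-1/4)_+$. Also
$$\mathbb E\sum_i(|\zeta_i|-L/4)_+^2\le Ne^{-L^2/32}\le M.$$
By Gaussian concentration and a binomial tail bound, with probability at least $1-Ce^{-cM}$ the coefficient of $u$ is at most $3\eta\sqrt M$ in magnitude, and
$$|w_U|\le10\eta\sqrt M,\qquad|U|\le400\eta^2M,\qquad|I|\ge N/10.\tag{A.2}$$

For $T\subset I$ of size $k$, let $X_i=\sigma_i-w_i$ on $T\cup U$ and $X_i=0$ elsewhere. On $U$ take $\sigma_i=-\mathrm{sign}(w_i)$. Then
$$w\cdot X=\sum_{i\in T}\sigma_iw_i-|w_T|^2-\sum_{i\in U}(|w_i|+w_i^2).$$
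The subtracted terms total at most $C\eta^2M\le\eta k$. As the signs on $T$ are flipped one at a time, the first sum moves from at most $-\eta k$ to at least $\eta k$ in steps of at most $4\eta$. We can therefore choose these signs, as a function of $w$ and $T$, so that $|w\cdot X|\le2\eta$.

Put $\lambda=|X|$, $\bar x=X/\lambda$ and $z=\lambda\bar x+A^{\rm T}a$. Then $z_i=\mathrm{sign}(\bar x_i)$ on $T\cup U$, and $|z_i|\le1/2$ on $O=(T\cup U)^c$. Moreover,
$$\lambda^2=k(1+O(\eta)),\qquad\big|\|\bar x\|_1-\lambda\big|\le2\eta/\lambda,\qquad|\bar x\cdot u|\le|X_U|/\lambda\le C\eta.\tag{A.3}$$

Let $P$ be the orthogonal projection onto $a^\perp$. Let $D=(PA)_J$, which is $A_J$ with its mean row subtracted. Define the events
$$E_T:\quad|PA\bar x-b|\le\varepsilon\sqrt M,$$
$$F_T:\quad\|Dh\|_1\ge c_1M|h|-C_1\sqrt{ML}\,\|h_{T^c}\|_1\quad\text{for all }h\perp X_T.$$

### A.2. Probability of $F_T$

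We show that suitable $c_1,C_1$ give
$$\mathbb P(F_T^c\mid w_{S^c})\le Ce^{-M}.\tag{A.4}$$
The columns of $A$ outside $S$ are independent standard Gaussian vectors, independent of the other columns. Hence $D$ is independent of $w_{S^c}$. It thus suffices to treat a deterministic $T$ and $2^k$ deterministic choices of $X_T$.

With probability at least $1-Ce^{-M}$, we have $\|A_{J,T\cup V}\|\le C\sqrt M$ for all sets $V$ of size $\ell$. On this event, $\|Dh\|_1\le C_2M|h|$ for every $h$ supported on such a set $T\cup V$.

Fix a unit vector $h$ of this kind. The entries of $A_Jh$ are independent with densities at most 1. On the event above, $\|Dh\|_1\le tM$ places $A_Jh$ within $l_1$-distance $2tM$ of one of $C/t$ fixed constant vectors. By the volume of the $l_1$-ball, this has probability at most $(C/t)(Ct)^m$.

The unit spheres of all the spaces $\mathbb R^{T\cup V}\cap X_T^\perp$ have $t/(2C_2)$-nets of total size at most $2^ke^M(C/t)^{k+\ell}$. Since $m-k-\ell-1\ge\nu M$, the union bound is at most $C^Mt^{\nu M}\le e^{-M}$ for a small constant $t$. Outside this event, $\|Dh\|_1\ge tM|h|/2$ on all these spaces. Splitting $h_{T^c}$ into blocks of size $\ell$ now gives $F_T$.

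### A.3. Existence of a good support

We combine a second moment bound with concentration, a device due to Frieze [15]. Let $n=\lfloor e^{\nu L}\rfloor$. Take disjoint sets $I_1,\dots,I_k\subset I$ of size $n$, chosen as functions of $w_{S^c}$. Let $T$ range over the $n^k$ sets with one element in each $I_j$.

Let $\mathcal F$ be generated by $w$ and the columns outside $I$. We work on the $\mathcal F$-measurable event that (A.2) holds and that (A.1) holds for vectors supported outside $I$. Given $\mathcal F$, the projections by $P$ of the columns in $I$ are independent standard Gaussian vectors in $a^\perp$. In particular, $G_T=PAX_T/|X_T|$ is standard Gaussian.

By (A.1) and (A.2), $|AX_U|\le C\eta M$. Thus $E_T$ says that $G_T$ lies in an $\mathcal F$-measurable ball of radius at least $\varepsilon\sqrt M$, contained in $\{|G|\le C\sqrt M\}$. Hence
$$\pi_T:=\mathbb P(E_T\mid\mathcal F)\ge(c\varepsilon)^M.$$
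The event $F_T$ involves only directions orthogonal to $X_T$, so it is conditionally independent of $E_T$. Set
$$Y=n^{-k}\sum_T\mathbf 1_{E_T\cap F_T}/\pi_T.$$
By (A.4) and Markov's inequality, $\mathbb E[Y\mid\mathcal F]\ge1/2$ outside an event of probability $Ce^{-M}$.

If $|T\cap T'|=j$, then $G_T$ and $G_{T'}$ have correlation $q$ with $|q|\le2j/k$. For $j\le k/4$, their joint density on the relevant balls is at most $e^{C|q|M}\le e^{Cj}$ times the product of their densities. For $j>k/4$, we use $1/\pi_T\le L^{Cj}$. In both cases,
$$\mathbb P(E_T\cap E_{T'}\mid\mathcal F)\le L^{Cj}\pi_T\pi_{T'}.$$
Therefore $\mathbb E[Y^2\mid\mathcal F]\le(1+L^C/n)^k\le e^{\varepsilon^2M/20}$, and $\mathbb P(Y>0\mid\mathcal F)\ge\frac14e^{-\varepsilon^2M/20}$.

Apply the second standard fact to the projected columns in $I$. With conditional probability at least $1-4e^{-\varepsilon^2M/5}$, they are within Frobenius distance $\varepsilon\sqrt M$ of a configuration in which some $E_T\cap F_T$ holds. The candidates $\bar x$ are $\mathcal F$-measurable and do not change. The component of $A\bar x$ along $a$ has length $|w\cdot X|/(\eta\lambda)\le\varepsilon\sqrt M$. Hence the actual matrix has a set $T$ such that
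$$|A\bar x-b|\le3\varepsilon\sqrt M,\quad\text{and }F_T\text{ holds with }c_1/2\text{ in place of }c_1.\tag{A.5}$$

### A.4. A well around each good candidate

Assume (A.5). For feasible $x$, the definition of $z$ gives
$$\|x\|_1-\lambda\bar x\cdot x=(\|x\|_1-z\cdot x)+a\cdot Ax\ge\tfrac12\|x_O\|_1+\frac\eta{\sqrt m}\|A_Jx\|_1.$$
Write $x=t\bar x+h$ with $h\perp X_T$, so that $|t|\le2$. Then
$$\|A_Jx\|_1\ge\tfrac12\|Dh\|_1-6\varepsilon M,\qquad\|h_{T^c}\|_1\le\|x_O\|_1+20\eta\sqrt M|h|.$$
Since $\eta\sqrt L$ is small, (A.5) yields
$$\|x\|_1-\lambda\bar x\cdot x\ge\tfrac14\|x_O\|_1+c\eta\sqrt M|h|-C\varepsilon\sqrt M.$$
Put $r=|x-\bar x|$. We have $\bar x\cdot x=1-r^2/2$, and $|h|\ge r/2$ when $r\le1$. For a small constant $c_2$, it follows that
$$\|x\|_1\ge\lambda+\tfrac14\|x_O\|_1+c\eta\sqrt M\,r-C\varepsilon\sqrt M\qquad(r\le3c_2\eta).\tag{A.6}$$

There is a vector $h'$, supported on the first $2M$ coordinates, with $Ah'=b-A\bar x$ and $|h'|\le C\varepsilon$. Normalizing $\bar x+h'$ gives a feasible point with $r\le C\varepsilon$ and $l_1$-norm at most $\lambda+C\varepsilon\sqrt M$.

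Let $x$ minimize the $l_1$-norm over feasible points with $r\le3c_2\eta$. By (A.6), it has $r\le CL^{-3}$ and $\|x_O\|_1\le C\varepsilon\sqrt M$. It is therefore a local minimum of (1). Property (a) follows from (A.3). Property (b) follows from (A.1) and (A.5), since $\|x-\bar x\|_1\le C\sqrt ML^{-3}$. Property (c), with radius $c_2\eta$, follows from (A.6).

### A.5. Counting the wells

Choose disjoint sets $I_{j,l}\subset I$ of size $n$, for $j\le k$ and $l\le n'$, where $n'=\lfloor N/(10kn)\rfloor\ge e^{(1-\nu)L}/20$. A greedy choice gives at least $2^{-k}(n')^{(1-\nu)k}$ words in $\{1,\dots,n'\}^k$ at mutual Hamming distance at least $\nu k$.

Apply section A.3 to $I_{1,l_1},\dots,I_{k,l_k}$ for each word $(l_1,\dots,l_k)$. By Markov's inequality, at least half of the words yield (A.5), with probability at least $1-Ce^{-c\varepsilon^2M}$. Candidates from different words are at distance at least $\sqrt\nu/2$, so their local minima are distinct. By the choice of $\nu$, there are at least $e^{\gamma ML}$ of them. ∎

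## Appendix B. Accuracy of the stationary points

### B.1. Proof of Theorem 2

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $1\le\ell\le N$, and let $n$ be an integer with $C_0\ell\ln(eN/\ell)\le n\le M/10$. With probability at least $1-Ce^{-cn}$, the conditions $A(tu+h)\ge0$, $h\perp u$ and $\|h\|_1\le\sqrt\ell|h|$ imply $|h|\le16tn/M$.*

*Proof.* With probability at least $1-e^{-cn}$, there are $n$ rows with $g_\mu\le4n/M$. Condition on $g$ and keep these rows. The set of unit vectors with $\|h\|_1\le\sqrt\ell$ has Gaussian width at most $C\sqrt{\ell\ln(eN/\ell)}$ [14]. Symmetrization, contraction and Gaussian concentration therefore give, with probability at least $1-e^{-cn}$,
$$\sum_\mu(B_\mu\cdot h)_-\ge n\big(1/\sqrt{2\pi}-1/10\big)$$
for all such unit vectors $h\perp u$. By homogeneity, each admissible $h$ has a row with $B_\mu\cdot h\le-|h|/4$. Feasibility then forces $tg_\mu\ge|h|/4$. ∎

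Let $x$ be stationary with $\cos\theta>0$, and write $x/\cos\theta=u+h$, so that $|h|=\tan\theta$. Taking $x'=u$ in (2) gives $\|u+h\|_1\le(1+|h|^2)\|u\|_1$. Consequently
$$\|h\|_1\le\sqrt K(2+|h|)|h|.\tag{B.1}$$
Apply Lemma 2 with $n=\lfloor M/16\rfloor$ and $\ell=\min(N,c_0KM/d)$, where $c_0$ is small. If $2+|h|\le\sqrt{c_0M/d}$, it gives $|h|\le1$. By (B.1), we can then apply it again with $\ell=\min(N,9K)$ and $n=\lceil9C_0d\rceil$, which gives $|h|\le Cd/M$. In all remaining cases, $\cos\theta\le C\sqrt{d/M}$.

If $M\ge CN$, the first application can be made with $\ell=N$. It then shows that every feasible point has $\cos\theta>0$ and $|h|\le1$. ∎

### B.2. Proof of Theorem 3(a)

From here on we assume (4) and (5). A statement holds *typically* if, for each fixed tolerance in its $o(\cdot)$ terms, it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$.

We compare (1) with the linear program
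$$\min_x\|x\|_1\quad\text{subject to}\quad Ax\ge0,\quad u\cdot x=1.\tag{B.2}$$
Write its variable as $u+h/\alpha$ with $h\perp u$. The constraint becomes $\alpha g+Bh\ge0$. By Lemma 2, all feasible $h$ typically satisfy $|h|\le r_0$ for a constant $r_0\ge3\pi s$. With $\sigma=\mathrm{sign}(u)$, put
$$f(h)=\frac\alpha{\sqrt N}\big(\|u+h/\alpha\|_1-\|u\|_1\big),\qquad f_0(h)=\frac{\sigma\cdot h+\|h_{S^c}\|_1}{\sqrt N}.$$
By (4) and $\alpha\to\infty$, the set $S_h=\{i\in S:|u_i|\le|h_i|/\alpha\}$ has size $o(N)$, uniformly for $|h|\le r_0$. Thus $|f-f_0|\le2\|h_{S_h}\|_1/\sqrt N=o(1)$ uniformly.

We use the convex Gaussian min–max theorem [16], which was applied to the related $l_1$-margin problem in [17]. For compact sets $\mathcal H\subset u^\perp$ and $\mathcal A\subset\mathbb R^M$ and a continuous $\psi$, let
$$V_1=\min_{h\in\mathcal H}\max_{a\in\mathcal A}\{-a\cdot Bh+\psi(h,a)\},\qquad V_2=\min_{h\in\mathcal H}\max_{a\in\mathcal A}\{|h|\,\xi\cdot a-|a|\,\zeta\cdot h+\psi(h,a)\},$$
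where $\xi,\zeta$ are independent standard Gaussian vectors. The theorem states that $\mathbb P(V_1<t)\le2\mathbb P(V_2\le t)$. If the sets are convex and $\psi$ is convex–concave, then also $\mathbb P(V_1>t)\le2\mathbb P(V_2\ge t)$. We apply it conditionally on $g$.

Two estimates control $V_2$. First, for fixed $r>0$ the variable $X=(r\xi_1-\alpha g_1)_+^2$ has mean $(1+o(1))2r^3/(3\pi\alpha)$. It satisfies $\ln\mathbb Ee^{tX}\le t\,\mathbb EX+Ct^2/\alpha$ for small $|t|$. By Chernoff's bound and monotonicity in $r$, typically
$$|(r\xi-\alpha g)_+|/\sqrt N=\sqrt{2r^3/(3\pi)}+o(1)\qquad\text{for all }0\le r\le r_0.\tag{B.3}$$
Second, define $Y_i=\zeta_i-\tau(\sigma_i-\|u\|_1u_i)$ on $S$ and $Y_i=\mathrm{sign}(\zeta_i)(|\zeta_i|-\tau)_+$ off $S$. For every $h\perp u$,
$$\zeta\cdot h-\tau\sqrt Nf_0(h)\le|Y||h|.\tag{B.4}$$
Typically $u\cdot Y=o(\sqrt N)$, and
$$|Y|^2/N=R+o(1),\qquad\zeta\cdot Y/N=s+o(1),\qquad\tau f_0(Y)/\sqrt N=s-R+o(1).\tag{B.5}$$

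*Lower bound.* By (6), the function $\Lambda(r)=r\big(\sqrt R-\sqrt{2r/(3\pi)}\big)/\tau$ has its unique maximum at $r=\pi s$, with value $\Gamma$. Take
$$\mathcal H=\{h\perp u:|h|\le r_0,\ \big||h|-\pi s\big|\ge\epsilon\},\qquad\mathcal A=\{a\ge0:|a|\le1/(\tau\sqrt N)\},$$
and $\psi=f_0(h)-\alpha\,a\cdot g$. In $V_2$, choose $a$ of maximal length along $(|h|\xi-\alpha g)_+$. If this vector vanishes, then $|h|=o(1)$ and we choose $a=0$. By (B.3) and (B.4), typically
$$V_2\ge-\max_{h\in\mathcal H}\Lambda(|h|)-o(1).$$
For feasible $h$, the inner maximum in $V_1$ equals $f_0(h)$. Hence typically $f_0\ge-\Gamma+c(\epsilon)$ at all feasible points of $\mathcal H$, for some $c(\epsilon)>0$.

*Upper bound.* Take $\mathcal H=\{h\perp u:|h|\le r_0,\ f_0(h)\le-\Gamma+\epsilon\}$, let $\mathcal A$ be the probability simplex, and let $\psi=-\alpha\,a\cdot g$. Let $h$ point along the projection of $Y$ onto $u^\perp$, with length $r$ slightly below $\pi s$. By (B.5) and (6), typically
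$$f_0(h)=-\frac{r\Gamma}{\pi s}+o(1),\qquad\frac{\zeta\cdot h}{\sqrt N}=r\sqrt{\frac{2s}3}+o(1).$$
So $h\in\mathcal H$. Since $r\sqrt{2s/3}>\sqrt{2r^3/(3\pi)}$, (B.3) gives $V_2<0$. Hence typically $V_1\le0$, which means that $\mathcal H$ contains a feasible point.

Together, the two bounds show that typically every feasible $h$ with $f(h)$ within $o(1)$ of the minimum satisfies
$$|h|=\pi s+o(1),\qquad f(h)=-\Gamma+o(1).\tag{B.6}$$

Finally, let $x$ be stationary for (1), and write $x/\cos\theta=u+h/\alpha$. For any feasible $h'$, (2) gives
$$\|u+h'/\alpha\|_1\ge\|u+h/\alpha\|_1\,\frac{1+h\cdot h'/\alpha^2}{1+|h|^2/\alpha^2}.$$
Thus $f(h)\le f(h')+O(1/\alpha)$, and (B.6) applies. This proves Theorem 3(a). It also shows that typically all stationary points, and all normalized solutions of (B.2), lie in $\mathcal W$. ∎

## Appendix C. Proof of Theorems 3(b) and 4

### C.1. Certificates

Let $x\in\mathcal W$ be a vertex with support $T$ and active set $J$. Put $k=|J|$ and $\lambda=\|x\|_1$. Define the unit vector $e\perp x$ by $u=x\cos\theta+e\sin\theta$. For $z$ with $z_T=\mathrm{sign}(x_T)$, set
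$$t^1=z-\lambda x,\qquad t^0=z-\lambda u/\cos\theta=t^1-\lambda\tan\theta\;e.$$
Both vectors are orthogonal to $x$. For $j\in\{0,1\}$, call $x$ *$j$-certified* if $A_J^{\rm T}a=t^j$ for some $a>0$ and some such $z$ with $\|z_{T^c}\|_\infty<1$.

Given a certificate, every $x'$ with $Ax'\ge0$ satisfies
$$\|x'\|_1-(z-t^j)\cdot x'\ge c\big(\|x'_{T^c}\|_1+\|A_Jx'\|_1\big)\ge c'\,\mathrm{dist}(x',\mathbb Rx),$$
with positive constants depending on the sample. A 1-certified vertex is therefore a local minimum of (1), because $1-x\cdot x'$ is quadratic in $|x'-x|$ on the sphere. For a 0-certified vertex, $x/\cos\theta$ is the unique solution of (B.2). In particular, there is at most one 0-certified vertex.

Conversely, by duality, local minima of (1) and vertex solutions of (B.2) satisfy the respective conditions with weak inequalities. Problem (B.2) has a vertex solution: take an extreme point of the intersection of its solution set with a closed orthant. Section C.2 shows that equality in the weak inequalities has probability zero.

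We need two deterministic estimates on $\mathcal W$, for $\|z\|_\infty\le1$. Write $x/\cos\theta=u+h/\alpha$. Since $z_i=\sigma_i$ on $S\setminus S_h$,
$$t^0\cdot u=-(f(h)+o(1))\sqrt N/\alpha\ge\Gamma\sqrt N/(3\alpha).$$
Hence $t^0\cdot e=t^0\cdot u/\sin\theta>0$, and
$$t^1=t^0+\delta\,(t^0\cdot e)\,e,\qquad0<\delta=\frac{\lambda\tan\theta\sin\theta}{t^0\cdot u}\le\frac C\alpha.\tag{C.1}$$
Next, $|t^1|^2\le N$, and $|t^1_T|^2=|T|-\lambda^2\ge(\rho v-o(1))N$. Since $|t^1-t^0|=o(\sqrt N)$, it follows that $t^0_T\ne0$ and $|t^0|\le C|t^0_T|$.

### C.2. An exact counting identity

Fix $T$ and $J$, and let $t=t^j$. The matrix $G=A_J$ has density $2^k\mathbf 1\{Gu>0\}$ with respect to the standard Gaussian law. We compute under the latter law and insert this factor afterwards. Let $V=\mathbb R^T\cap x^\perp$, and let $G_V$ be the restriction of $G$ to this $k$-dimensional space.

We apply the weighted Kac–Rice formula [18] twice.

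1. Solving $Gx=0$ on the unit sphere of $\mathbb R^T$ contributes $(2\pi)^{-k/2}|\det G_V|\,dx$.
2. Solving $G_V^{\rm T}a=t_T$ contributes $|\det G_V|\,da$, times the density of $G_V^{\rm T}a$ at $t_T$.

The remaining columns then determine $z_{T^c}$. Altogether, $G^{\rm T}a$ has density $(2\pi|a|^2)^{-(N-1)/2}e^{-|t|^2/(2|a|^2)}$ at $t\in x^\perp$. So $(x,a,z_{T^c})$ has an absolutely continuous intensity, which excludes the equality cases above.

Given $Gx=0$ and $G^{\rm T}a=t$, we have $G=at^{\rm T}/|a|^2+G'$, where $G'$ is a standard Gaussian map from $x^\perp$ to $a^\perp$. Put $p=Ge$. Then $a\cdot p=t\cdot e$, and the component $\xi=G'e$ of $p$ in $a^\perp$ is standard Gaussian. The condition $Gu>0$ becomes $p>0$. With $V'=V\cap t_T^\perp$,
$$(\det G_V)^2=|t_T|^2|a|^{-2}(\det G'_{V'})^2.$$

Define
$$\omega^2=|t_T|^2|e_T|^2-(t_T\cdot e_T)^2,\qquad Q(t)=|t_T|^2-\omega^2=|t_T|^2|e_{T^c}|^2+(t_T\cdot e_T)^2.$$
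The projection of $e$ onto $V'$ has squared length $q=\omega^2/|t_T|^2$. Take its direction as the first basis vector of $V'$. Given $\xi$, the first column of $G'_{V'}$ has expected squared length $q|\xi|^2+(1-q)(k-1)$, and the other columns remain standard Gaussian. Thus
$$\mathbb E[(\det G_V)^2\mid\xi]=(k-2)!\,|a|^{-2}\Delta(t,p),\qquad\Delta(t,p)=\omega^2|\xi|^2+(k-1)Q(t).$$

Each of the other $M-k$ constraints holds independently with probability $1-\theta/\pi$. The intensity of $j$-certified vertices is therefore
$$c_{k,N}\,(1-\theta/\pi)^{M-k}\,|a|^{-N-1}\exp\Big(-\frac{|t^\perp|^2}{2|a|^2}-\frac{|p|^2}2\Big)\,\Delta(t^j,p).\tag{C.2}$$
It is taken with respect to $dx\,dz_{T^c}\,da$ and surface measure on $\{p>0:a\cdot p=t^j\cdot e\}$. Here $t^\perp$ is the component of $t^j$ orthogonal to $e$. Neither $t^\perp$ nor the constant $c_{k,N}$ depends on $j$.

By (C.1), the map $p\mapsto(1+\delta)p$, at fixed $(x,z,a)$, carries the domain for $j=0$ onto the domain for $j=1$. Let $\Omega$ be the event that a 0-certified vertex $\hat x$ exists. Summing (C.2) over $T$ and $J$ gives, for every measurable $F\ge0$,
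$$\mathbb E\sum_{\text{local minima }x\in\mathcal W}F(x)=\mathbb E\big[W\,F(\hat x)\,\mathbf 1_\Omega\big],\tag{C.3}$$
where the weight, evaluated at $\hat x$ and its certificate, is
$$W=(1+\delta)^{k-1}e^{-(\delta+\delta^2/2)|p|^2}\,\frac{\Delta(t^1,(1+\delta)p)}{\Delta(t^0,p)}.$$

The last ratio is $1+O(\delta)$. Indeed, $\omega$ is unchanged when a multiple of $e$ is added to $t$. The function $\sqrt Q$ is a seminorm with $Q(e)\le1$. By the Cauchy–Schwarz inequality,
$$t^0\cdot e\le\sqrt{Q(t^0)}\;|t^0|/|t^0_T|\le C\sqrt{Q(t^0)},$$
so (C.1) gives $Q(t^1)=(1+O(\delta))Q(t^0)$. Consequently, on $\Omega$,
$$W\le e^{CN/\alpha},\qquad\ln W=\delta(k-|p|^2)+O\big(\delta+\delta^2(k+|p|^2)\big).\tag{C.4}$$

### C.3. The active constraints of the linear program

By appendix B, typically $\Omega$ occurs and $\hat x$ satisfies (B.6). We show that typically also
$$k=(s+o(1))N,\qquad|p|^2=(2s/3+o(1))N.\tag{C.5}$$
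The argument is an exponential version of the sampling lemma of Gärtner and Welzl [19].

Let $\nu$ be the law of one row of $A$, and let $\mathcal V_x$ be the set of rows having negative inner product with $x$. Suppose that the rows form a Poisson process with a finite, absolutely continuous intensity $\mathsf m$. There is still at most one 0-certified vertex. The Mecke formula [20] therefore gives
$$\sum_k\frac1{k!}\int\sum_xe^{-\mathsf m(\mathcal V_x)}\,d\mathsf m^{\otimes k}\le1,$$
where the inner sum runs over the points of $\mathcal W$ that are 0-certified with the $k$ given rows as active set.

Take $\mathsf m=Me^{\psi(g)}\nu$, where $g$ is the component of a row along $u$ and $\psi$ is bounded. Rewrite the left side as an expectation under the intensity $M\nu$. That process has exactly $M$ points with probability at least $c/\sqrt M$. Hence, in our model,
$$\mathbb E\Big[\mathbf 1_\Omega\exp\Big(\sum_{\mu\in J}\psi(g_\mu)-M\int_{\mathcal V_{\hat x}}(e^\psi-1)\,d\nu\Big)\Big]\le C\sqrt M=e^{o(N)}.\tag{C.6}$$
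By truncation and Fatou's lemma, this applies to $\psi(g)=t(\alpha g)^j$ with $j\in\{0,2\}$ and $|t|$ small.

On $\mathcal V_x$, the variable $g$ has density $2\varphi(g)H(g/\tan\theta)$ under $\nu$. We have
$$\int_0^\infty H(r)\,dr=\frac1{\sqrt{2\pi}},\qquad\int_0^\infty r^2H(r)\,dr=\frac2{3\sqrt{2\pi}}.$$
When $\alpha\tan\theta=\pi s+o(1)$, the subtracted term in (C.6) is therefore at most $N(tm_j+Ct^2+o(1))$, where
$$m_0=s,\qquad m_2=\tfrac23s(\pi s)^2.$$
Markov's inequality, with both signs of $t$, shows that typically $\sum_{\mu\in J}(\alpha g_\mu)^j=(m_j+o(1))N$. Active rows satisfy $p_\mu=g_\mu/\sin\theta$, so (C.5) follows.

### C.4. Conclusion

By (B.6) and (C.1), typically
$$\delta=(1+o(1))\frac{\sqrt{\rho(1-v)}\,(\pi s)^2}{\Gamma\alpha}.$$
Then (C.4) and (C.5) give
$$\ln W=(1+o(1))\,\delta sN/3=(\kappa+o(1))N^2/M.$$
The atypical event has probability at most $e^{-cN}$, and $W\le e^{o(N)}$ on $\Omega$. Its contribution to (C.3) with $F=1$ is thus exponentially small in $N$, which is $o(N^2/M)$ by (5). This proves (7). Appendix B showed that typically $Z=Z_{\mathcal W}$, so Theorem 4 follows.

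Finally, let $F$ in (C.3) be the indicator of $\big||T|/N-s\big|>\epsilon$. By (C.4) and (C.5), the expected number of such local minima in $\mathcal W$ is exponentially small. Also $S\setminus T\subset S_h$ has size $o(N)$ throughout $\mathcal W$. This proves Theorem 3(b). ∎
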